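\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The price of binning in goodness-of-fit testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate distortion test was proposed as a replacement for tests based on bins. We ask how many observations the replacement saves if every alternative at transportation distance at least $d_0$ must be detected. The level $d_0$ is fixed in its nontrivial range and the dimension $m$ tends to infinity. For every memoryless source on a finite alphabet, and for the uniform distribution on a sphere, the optimal sample size is $m^{1/4}e^{mR/2}$ up to constant factors. Here $R$ is the rate distortion function with the output distribution constrained to equal that of the source. The optimum is attained by the rate distortion statistic with a suitable kernel, together with two moment checks. A test that rejects for large values of a sum of functions of the counts in one fixed partition needs exponentially more observations. On the sphere with squared distance the best such test loses the factor $(2-d_0/2)^{m/4+o(m)}$.
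\end{abstract}

\begin{keywords}
Binning, goodness-of-fit, likelihood ratio test, rate-distortion function, sample size, Wasserstein distance.
\end{keywords}

\section{Introduction}

Data from a large sample space have to be compressed before a goodness-of-fit test can be applied, and the usual way is to sort them into bins. Harremo\"{e}s \cite{H09} suggested choosing a distortion function instead, smoothing the data by a Markov kernel from rate distortion theory, and using the information divergence of the smoothed distributions as statistic. One motivation was the lack of natural bins in higher dimensions. The comparison in \cite{H09} is by efficiency against a fixed alternative. It cannot favour smoothing, since the likelihood ratio test on equiprobable bins is already Bahadur efficient \cite{HV08}.

A distortion function also tells us which alternatives matter, namely those that cannot be transported to the null hypothesis with small mean distortion. We ask whether smoothing detects all of these with fewer observations than the best possible bins. For memoryless sources on finite alphabets and for uniform directional data in high dimension the answer is yes, by an exponential factor (Theorems \ref{binsphere} and \ref{binfinite}). For the same sources we find the optimal sample size among all tests up to a constant factor (Theorems \ref{sphere} and \ref{finite}).

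Testing in transportation distance was studied by Do Ba et al.\ \cite{DoBa11} and by Deng, Li and Wu \cite{DLW17}. Rates in fixed dimension are given in \cite{LKP26}. The closest work is \cite{DLW17}, which gives upper and lower bounds in terms of nets. Its lower bound for a given null hypothesis needs a doubling condition, and the constant factors lost in the radii of the nets become exponential factors in high dimension. To get the sample size within a constant factor we have to control the distortion to within $O(1/m)$.

We borrow the coincidence statistic from Paninski \cite{Pan08}. Random codebooks as hard alternatives appear in \cite{NWR22}, and the control of transportation cost by negative Sobolev norms is familiar from, for instance, \cite{Pey18}. Rate distortion functions with a prescribed output distribution are studied in \cite{SLY15}. Our factor $m^{1/4}$ is the counterpart of the redundancy $\frac12\log m$ of lossy source coding \cite{ZYW97}.

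\section{Testing with a fidelity criterion}

Let $\Omega$ be a compact metric space with a continuous distortion function $d:\Omega\times\Omega\rightarrow[0,d_{\max}]$. Let $W(P,Q)$ be the minimum of $Ed(X,Y)$ over all couplings of $X\sim P$ and $Y\sim Q$. The null hypothesis is $Q$, and we have $n$ iid observations. A test, possibly randomized, \emph{resolves} $d_0$ if it rejects with probability at most $1/4$ under $Q$ and with probability at least $3/4$ under every $P$ with $W(P,Q)\geq d_0$. The smallest $n$ for which such a test exists is denoted $n^{\ast}$.

A \emph{binned test} uses a fixed finite partition of $\Omega$ into bins of positive null probability. It rejects for large values of
\[
\sum_j h_j(N_j),
\]
where $N_j$ is the number of observations in bin $j$ and the $h_j$ are arbitrary real functions. Randomization at the critical value is allowed. This covers the likelihood ratio test and the $\chi^2$ test, with bins of any number, shape and probability. The smallest $n$ for which a binned test resolves $d_0$ is denoted $n_{\mathrm{bin}}$.

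We shall consider two examples. Logarithms are natural. Unless they are called absolute, constants $c,C>0$ and the constants implicit in $\asymp$ may depend on the single-letter source, the distortion function and $d_0$, but not on $m$. Throughout, $m$ is sufficiently large.

\begin{example}[Directional data]\label{exs}
The null hypothesis is the uniform distribution $U$ on the unit sphere of $\mathbb{R}^m$. The distortion is $d(x,y)=|x-y|^2$, and $0<d_0<2$. We put
\[
\alpha=1-d_0/2,\qquad R=-\tfrac12\log(1-\alpha^2).
\]
This $R$ is the least mutual information between two standard Gaussian variables with mean squared difference $d_0$. It is attained by the kernel $x\mapsto\alpha x+(1-\alpha^2)^{1/2}Z$, with $Z$ standard Gaussian, that is used for the normality test in \cite{H09}.

Let $V(u)$ be the measure of a cap $\{y:\langle x,y\rangle\geq u\}$. The inner product has density proportional to $(1-u^2)^{(m-3)/2}$, so Laplace's method gives
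\begin{equation}\label{cap}
V(u)\asymp\frac{(1-u^2)^{m/2}}{\sqrt m},\qquad\int_u^1V(v)\,dv\asymp\frac{V(u)}{m},
\end{equation}
uniformly for $u$ in compact subsets of $(0,1)$.
\end{example}

\begin{example}[Memoryless source]\label{exf}
Let $Q$ be a strictly positive distribution on an alphabet with $l$ letters, and let $\rho\geq0$ be a distortion function on letters. The null hypothesis is $Q^m$, and $d(x,y)=\frac1m\sum_i\rho(x_i,y_i)$. The alternatives are arbitrary distributions on words of length $m$. We assume
\[
\min_{X\sim Q,\,Y\sim Q}E\rho(X,Y)<d_0<E_{Q\times Q}\,\rho
\]
and put
\[
R=\min\{I(X;Y):X\sim Q,\ Y\sim Q,\ E\rho(X,Y)\leq d_0\}.
\]
By strict convexity and Lagrange multipliers the minimizer $\pi$ is unique and strictly positive, and it has mean distortion $d_0$. Its information density has the form
\begin{equation}\label{iota}
\imath(x,y)=\log\frac{\pi(x,y)}{Q(x)Q(y)}=\phi(x)+\psi(y)-\beta\rho(x,y)
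\end{equation}
with $\beta>0$. It is not a product measure, so $R>0$. For a uniform source with Hamming distortion, $R$ is Shannon's rate distortion function and $\pi$ gives the kernel of the uniformity test in \cite{H09}.
\end{example}

The lower bounds on $n^{\ast}$ come from the birthday argument.

\begin{lemma}\label{birthday}
Let $P$ be the empirical distribution of $M$ iid points drawn from the null hypothesis $Q$. If $W(P,Q)\geq d_0$ with probability at least $1/2$, then $n^{\ast}\geq\sqrt M/2$.
\end{lemma}

\begin{proof}
A sample from $P$ is obtained by drawing $n$ indices. Given that these are distinct, the sample has distribution $Q^n$. If a test resolves $d_0$, its average rejection probability is therefore at least $3/8$ and at most $1/4+n^2/(2M)$.
\end{proof}

\section{The rate distortion test for small samples}

Let $\Psi$ be a Markov kernel with $\Psi(Q)=Q$. The statistic of \cite{H09} is
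\[
T_n=D\left(\Psi(Emp_n)\Vert Q\right),
\]
where $Emp_n$ is the empirical distribution. We say that $\Psi$ is \emph{flat of size} $k$ if each $\Psi(x)$ is $Q$ conditioned on a set $B(x)$ of probability $1/k$. A partition into $k$ equiprobable bins gives a flat kernel, and then $T_n$ is the likelihood ratio statistic. In general the sets $B(x)$ may overlap.

Any kernel with $\Psi(Q)=Q$ whose densities $r(x,\cdot)=d\Psi(x)/dQ$ are bounded by $k$ can be made flat by dithering. Attach to each observation an independent uniform variable $\xi$ on $\mathbb{R}/\mathbb{Z}$ and put
\[
B(x,\xi)=\{(y,v):v-\xi\in[0,r(x,y)/k)\bmod 1\}.
\]
The resulting kernel is flat of size $k$, and it maps $P\times\mathrm{Leb}$ to $\Psi(P)\times\mathrm{Leb}$. If $\Psi$ is not flat, $T_n$ will refer to this dithered version. In both cases we write
\[
f=\frac{d\Psi(P)}{dQ},\quad\lambda=\frac nk,\quad\chi(P)=\int\frac{(f-1)^2}{1+\lambda f}\,dQ.
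\]

\begin{lemma}\label{stat}
There are absolute constants $c_0\leq1/2$ and $C_0\geq4$ with the following property. If $0<\varepsilon\leq1$ and $C_0\sqrt k/\varepsilon\leq n\leq c_0\varepsilon k$, there is a critical value that $T_n$ exceeds with probability at most $1/20$ under $Q$, and with probability at least $19/20$ under every $P$ with $\chi(P)\geq\varepsilon$.
\end{lemma}

\begin{proof}
We may assume that $\Psi$ is flat. Let $N(y)$ be the number of observations $X_i$ with $y\in B(X_i)$. Under $P$ it is binomial with parameters $n$ and $f(y)/k$. Put $\nu=n^2/k$ and
\[
S=k\int N\log N\,dQ,\qquad Z=k\int(N-1)_+\,dQ.
\]
Then $nT_n=S+n\log(k/n)$. For integers $j\geq0$,
\[
0\leq j\log j-(j-1)_+\log4\leq\tbinom j3 .
\]
Hence $S\geq Z\log4$ and $E_Q(S-Z\log4)\leq\lambda\nu/6$. Also $E_QZ\leq\nu/2$.

Removing $X_i$ decreases $Z$ by
\[
\zeta_i=kQ\{y\in B(X_i):N(y)\geq2\}\in[0,1],
\]
and $\sum_i\zeta_i\leq2Z$. The Efron--Stein inequality \cite{BLM13} gives $\operatorname{Var}Z\leq E\sum_i\zeta_i^2\leq2EZ$ under any $P$.

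We have $E_PZ=k\int F(f/k)\,dQ$ with $F(p)=np-1+(1-p)^n$. The function $F$ is convex on $[0,1]$, and $F''\geq n^2/10$ on $[0,2/n]$. As $1/k\leq1/n$, Taylor's formula, applied separately for $p\leq2/n$ and $p>2/n$, shows that $F(p)$ exceeds its tangent at $1/k$ by at least
\[
\frac{n^2(p-1/k)^2}{20(1+np)}.
\]
Since $\int f\,dQ=1$, it follows that
\[
\Delta:=E_PZ-E_QZ\geq\nu\chi(P)/20.
\]

We reject if $S>(E_QZ+\nu\varepsilon/40)\log4$. By the inequalities of Chebyshev and Markov, the probability of this under $Q$ is at most $6400/(\nu\varepsilon^2)+14\lambda/\varepsilon$. If $\chi(P)\geq\varepsilon$, acceptance implies $Z\leq E_PZ-\Delta/2$, which has probability at most
\[
4(\nu+2\Delta)/\Delta^2\leq1760/(\nu\varepsilon^2).
\]
Finally, $\nu\varepsilon^2\geq C_0^2$ and $\lambda/\varepsilon\leq c_0$.
\end{proof}

The statistic tells us that $\Psi(P)$ is close to $Q$, and we need to conclude that $W(P,Q)$ is small. A \emph{potential} is a function $g(y)=\min_x(d(x,y)-\varphi(x))$, with $\varphi$ continuous, normalized so that $\int g\,dQ=0$. It satisfies $|g|\leq d_{\max}$. Kantorovich duality \cite{Vil03} states that $W(P,Q)$ is the supremum of $\int\varphi\,dP$ over such pairs $(\varphi,g)$. Let $\bar d(x)$ be the mean of $d(x,Y)$ for $Y\sim\Psi(x)$. Integrating $\varphi(x)+g(y)\leq d(x,y)$ against $P$ and $\Psi$ gives
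\begin{equation}\label{dual}
W(P,Q)\leq\int\bar d\,dP+\sup_g\int g(1-f)\,dQ.
\end{equation}

In our examples potentials have $L^2$ norm $O(m^{-1/2})$, which is too large for our purpose. However, they lie within $O(1/m)$ of a subspace whose dimension is much smaller than $\sqrt k$, and that subspace can be checked separately.

Let $e_1,e_2,\ldots$ be finitely many orthonormal functions in $L^2(Q)$ with mean zero. Assume that
\begin{itemize}
\item $\sum_je_j(y)^2\leq L^2$ for all $y$, where $L\geq1$;
\item every potential is within $L^2$ distance $\sigma$ of their span, where $0<\sigma\leq d_{\max}$.
\end{itemize}
Let $b(P)$ be the vector with coordinates $\int e_j\,d\Psi(P)$. For $\lambda\leq1/2$ we then have
\begin{multline}\label{transport}
W(P,Q)\leq\int\bar d\,dP+\sigma\sqrt{2\chi(P)}\\
+d_{\max}\left(|b(P)|+8\lambda L\chi(P)\right).
\end{multline}
To see this, write $g=g_1+g_2$ in (\ref{dual}), where $g_1$ is the projection on the span. The contribution of $g_1$ is at most $d_{\max}|b(P)|$. The remainder satisfies $\Vert g_2\Vert_2\leq\sigma$ and $|g_2|\leq2Ld_{\max}$. On $\{f\leq1/\lambda\}$ the integral of $(f-1)^2$ is at most $2\chi(P)$, and we use the Cauchy--Schwarz inequality. On the complement $f>2$, so $(f-1)^2/(1+\lambda f)\geq(f-1)/(4\lambda)$. The integral of $f-1$ over the complement is thus at most $4\lambda\chi(P)$. This proves (\ref{transport}).

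\begin{proposition}\label{test}
Let $n=\lceil C_0\sqrt k\rceil$. Consider the test that rejects if $T_n$ exceeds the critical value of Lemma \ref{stat} with $\varepsilon=1$, or if one of the two moment checks
\[
\int\bar d\,dEmp_n\leq\int\bar d\,dQ+\sigma,\qquad|b(Emp_n)|\leq\frac{\sigma}{d_{\max}}
\]
fails. There is an absolute constant $C_1$ such that, if $k\geq C_1(Ld_{\max}/\sigma)^4$, this test resolves every $d_0\geq\int\bar d\,dQ+6\sigma$.
\end{proposition}

\begin{proof}
For $C_1$ large, Lemma \ref{stat} applies and $8\lambda Ld_{\max}\leq\sigma/2$. The two checks use averages of iid terms bounded in norm by $d_{\max}$ and $L$. By Chebyshev's inequality they are within $\sigma$ and $\sigma/d_{\max}$ of their means, each with probability at least $19/20$. As $b(Q)=0$, the size of the test is at most $3/20$.

The power is at least $19/20$ unless $\chi(P)<1$, $\int\bar d\,dP\leq\int\bar d\,dQ+2\sigma$ and $|b(P)|\leq2\sigma/d_{\max}$. In that case (\ref{transport}) gives $W(P,Q)<\int\bar d\,dQ+6\sigma$.
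\end{proof}

\section{Optimal sample size}

On the sphere we smooth by the uniform distribution on a cap. This is the optimal kernel, at distortion level zero, for the distortion function that is $0$ inside the cap and $1$ outside.

\begin{theorem}\label{sphere}
In Example \ref{exs},
\[
n^{\ast}\asymp m^{1/4}e^{mR/2}=m^{1/4}\left(d_0-d_0^2/4\right)^{-m/4}.
\]
This order is attained by the test of Proposition \ref{test}. The statistic $T_n$ alone, without moment checks, resolves $d_0$ with $O(mn^{\ast})$ observations.
\end{theorem}

\begin{proof}
Let $P$ be supported on points $x_1,\ldots,x_M$, and put $u=\alpha-1/m$. Since
\[
\max_j\langle x_j,y\rangle\leq u+\sum_j(\langle x_j,y\rangle-u)_+,
\]
we get from (\ref{cap}) that
\[
W(P,U)\geq d_0+\frac2m-\frac{CMV(\alpha)}{m}.
\]
This is at least $d_0$ for $M=\lfloor c/V(\alpha)\rfloor$ with $c$ small. Lemma \ref{birthday} gives the lower bound.

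For a constant $s>0$ let $\Psi(x)$ be uniform on the cap $\{y:\langle x,y\rangle\geq\alpha+s/m\}$. This kernel is flat of size $k\asymp\sqrt m\,e^{mR}$, and $\bar d\leq d_0-2s/m$.

Potentials are $2$-Lipschitz, so $\int|\nabla g|^2\,dU\leq4$. Spherical harmonics of degree $j$ are eigenfunctions of the Laplacian with eigenvalue $-j(j+m-2)$. Let the $e_j$ be an orthonormal basis of the harmonics of degrees between $1$ and $\theta m$. The squared distance from $g$ to their span is at most $4/(\theta m(m-1))$, so we may take $\sigma=3/(m\sqrt\theta)$. By rotational invariance $\sum_je_j^2$ is constant and equal to the number of basis functions. This number is at most $\binom{m+\lfloor\theta m\rfloor}{m}$. We fix $\theta>0$ so small that $L^4\leq e^{mR/2}$, and then put $s=9/\sqrt\theta$. Proposition \ref{test} applies.

For the last claim take $s=2$, no functions $e_j$, $L=1$ and $\sigma=2/\sqrt{m-1}$. Let $n=\lceil C_0m\sqrt k\rceil$. If $\chi(P)<1/m$, then (\ref{transport}) gives $W(P,U)\leq d_0-4/m+3/m+o(1/m)$. Lemma \ref{stat} with $\varepsilon=1/m$ completes the proof.
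\end{proof}

For a memoryless source we write $\imath_m,\phi_m,\psi_m$ for the sums over the $m$ letters of the functions in (\ref{iota}). We have $E_Q\phi+E_Q\psi=R+\beta d_0$. Hence every coupling of $Q^m$ with itself satisfies
\begin{equation}\label{id}
m\beta\left(d_0-Ed\right)=E\imath_m-mR.
\end{equation}
The density of the optimal coupling $\pi^m$ fluctuates by factors $e^{\pm\sqrt m}$. We remove these fluctuations by changing the joint type while keeping both marginal types.

\begin{lemma}\label{kernel}
In Example \ref{exf} there is a constant $C$ with the following property. For every $s\geq0$ and all $m\geq m_0(s)$ there is a coupling of $Q^m$ with itself that has density at most $k=\sqrt m\,e^{mR+s}$ with respect to $Q^m\times Q^m$ and mean distortion at most $d_0-(s-C)/(\beta m)$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $s$. For a pair of words let $N$ be the $l\times l$ matrix that counts the pairs of letters, so that $\imath_m=\langle N,\imath\rangle$. Let $\pi^m(N)$ be the probability of this matrix. Stirling's formula gives, for every count matrix,
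\begin{equation}\label{local}
ce^{-C|N-m\pi|^2/m}\leq m^{\frac{l^2-1}{2}}\pi^m(N)\leq Ce^{-c|N-m\pi|^2/m}.
\end{equation}

As $\pi$ is not a product, $\imath$ is not the sum of a function of $x$ and a function of $y$. So there is a matrix $\Gamma$, with entries $\pm1$ at the corners of a rectangle and zeros elsewhere, that has zero row and column sums and $\gamma=\langle\Gamma,\imath\rangle>0$. A \emph{line} is a set $\Lambda=\{N+t\Gamma:t\in\mathbb{Z}\}$. Summing (\ref{local}) over a line gives $\pi^m(\Lambda)\leq Cm^{-(l^2-2)/2}$.

Let $z=z(\Lambda)$ be the minimum of $|N-m\pi|/\sqrt m$ over the line. Call the line \emph{regular} if $z\leq m^{1/10}$. Under $\pi^m$ we have $Ez^2\leq1$, and by Hoeffding's inequality the irregular lines have total probability at most $1/m$.

Let $K$ be a constant to be chosen. On each regular line select the matrix $N_\Lambda$ for which
\[
-\gamma<\langle N_\Lambda,\imath\rangle-mR-s+K(1+z^2)\leq0 .
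\]
The point of the line closest to $m\pi$ has $|\langle N,\imath\rangle-mR|\leq Cz\sqrt m$. For $m$ so large that $s+K(1+m^{1/5})+\gamma\leq\sqrt m$, it follows that
\[
|N_\Lambda-m\pi|\leq C(1+z)\sqrt m,
\]
with $C$ independent of $K$. In particular $N_\Lambda$ has positive entries for large $m$. By (\ref{local}),
\[
\pi^m(\Lambda)/\pi^m(N_\Lambda)\leq\sqrt m\,e^{C_2(1+z^2)},
\]
with $C_2$ independent of $K$. We choose $K=C_2$.

Define a measure $\mu$ by spreading, for each regular line, the mass $(1-1/m)\pi^m(\Lambda)$ uniformly over the pairs of words with count matrix $N_\Lambda$. At such a pair its density is
\[
\left(1-\tfrac1m\right)e^{\langle N_\Lambda,\imath\rangle}\frac{\pi^m(\Lambda)}{\pi^m(N_\Lambda)}\leq\left(1-\tfrac1m\right)k.
\]
Marginal types are constant along a line, and all the measures involved are invariant under permutations of the positions. Therefore the marginals $\mu_1,\mu_2$ of $\mu$ are those of $(1-1/m)\pi^m$ restricted to the regular lines. They are dominated by $Q^m$, and the missing mass $\eta$ lies in $[1/m,2/m]$.

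Adding $(Q^m-\mu_1)\times(Q^m-\mu_2)/\eta$ to $\mu$ gives a coupling. The added part has density at most $m\leq k/m$, so the total density is at most $k$. Since $|\imath_m|\leq Cm$, this coupling satisfies
\[
E\imath_m-mR\geq(1-\eta)s-\gamma-2K-Cm\eta\geq s-C'
\]
for large $m$. Now use (\ref{id}).
\end{proof}

\begin{theorem}\label{finite}
In Example \ref{exf},
\[
n^{\ast}\asymp m^{1/4}e^{mR/2},
\]
and this order is attained by the test of Proposition \ref{test}.
\end{theorem}

\begin{proof}
Under $\pi^m$ the variable $\imath_m$ is a sum of bounded nondegenerate iid terms. By the Berry--Esseen theorem it falls in any interval of length one with probability at most $C/\sqrt m$. As in \cite[Lemma 47]{PPV10}, a change of measure gives
\[
E_{Q^m\times Q^m}(\imath_m-t)_+=E_{\pi^m}\left[(\imath_m-t)_+e^{-\imath_m}\right]\leq\frac{Ce^{-t}}{\sqrt m}.
\]
Put $t=mR-2$ and $M=\lfloor c\sqrt m\,e^{mR}\rfloor$. Let $P$ be the empirical distribution of words $x_1,\ldots,x_M$ drawn independently from $Q^m$. By (\ref{iota}),
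\begin{multline*}
m\beta W(P,Q^m)\geq\int\phi_m\,dP+mE_Q\psi-t\\
-\sum_j\int(\imath_m(x_j,y)-t)_+\,dQ^m(y).
\end{multline*}
The first integral is at least $mE_Q\phi-1$ with probability $1-O(m/M)$. For small $c$ the last sum has mean at most $1/4$, so it is at most $1$ with probability at least $3/4$. When both events occur, $W(P,Q^m)\geq d_0$. Lemma \ref{birthday} gives the lower bound.

For the upper bound let $\Psi$ be the kernel of the coupling in Lemma \ref{kernel}. Choose an orthonormal basis of $L^2(Q)$ that contains the constant $1$. Products of its elements form an orthonormal basis of $L^2(Q^m)$, and the degree of a product is its number of nonconstant factors.

Changing one letter changes a potential $g$ by at most $d_{\max}/m$, where $d_{\max}=\max\rho$. Writing $\operatorname{Var}_i$ for the variance over the $i$th letter with the others fixed, we get
\[
\sum_e\deg(e)\langle g,e\rangle^2=\sum_{i=1}^mE\operatorname{Var}_ig\leq d_{\max}^2/m .
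\]
Let the $e_j$ be the products of degrees between $1$ and $\theta m$. Then we may take $\sigma=d_{\max}/(m\sqrt\theta)$ and
\[
L^2=\sum_{j\leq\theta m}\binom mj\left(\min_xQ(x)\right)^{-j}.
\]
Fix $\theta>0$ so small that $L^4\leq e^{mR/2}$. Then fix $s$ so large that $(s-C)/\beta\geq6d_{\max}/\sqrt\theta$, with $C$ as in Lemma \ref{kernel}. Proposition \ref{test} applies with $k=\sqrt m\,e^{mR+s}$.
\end{proof}

\section{The price of binning}

A binned test cannot see where in a bin an observation lies, so an alternative may move the mass of all the bins in a common direction. The next lemma shows that neither tiny bins nor a clever choice of the functions $h_j$ protects against this.

\begin{lemma}\label{blocks}
Assume that a binned test of $Q$ with $n$ observations resolves $d_0$, and let $M>6n^2$. Then there are disjoint sets $B_1,\ldots,B_J$ with $Q(B_b)\geq1/M$, and a probability vector $(p_0,\ldots,p_J)$ with $p_0\leq2/M$ and $p_b\leq2Q(B_b)$ for $b\geq1$, such that
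\[
W\Big(\sum_{b=0}^Jp_b\delta_{s_b},Q\Big)<d_0
\]
for all choices of $s_0\in\Omega$ and $s_b\in B_b$.
\end{lemma}

\begin{proof}
Call a bin heavy if its probability is at least $1/M$, and light otherwise. Order the light bins by increasing value of $h_j(1)-h_j(0)$. Collect them, in this order, into groups $G_1,\ldots,G_q$ with probabilities in $[1/M,2/M)$ and a last, possibly empty, group $G_{q+1}$ of probability less than $1/M$. The sets $B_b$, which we call blocks, are the heavy bins and $G_1,\ldots,G_q$.

Given the points $s_b$, map each heavy bin to its own point, map $G_{i+1}$ to the point of $G_i$ for $1\leq i\leq q$, and map $G_1$ to $s_0$. The image $P$ of $Q$ has weights as stated, and these do not depend on the points.

Apply the map to a sample from $Q$. Except with probability $2n/M+n^2/M<1/2$, no observation lies in $G_1$ and no two lie in the same group. In that case the counts in heavy bins are unchanged. Every other observation is alone in its bin both before and after the move, and it moves to a bin that is earlier in the order. So the statistic does not increase. The power against $P$ is therefore less than $3/4$, which forces $W(P,Q)<d_0$.
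\end{proof}

\begin{theorem}\label{binsphere}
In Example \ref{exs},
\[
\lim_{m\rightarrow\infty}\frac1m\log n_{\mathrm{bin}}=\frac14\log\frac2{d_0},
\]
and the exponent is attained by the likelihood ratio test on equiprobable bins. Consequently
\[
n_{\mathrm{bin}}/n^{\ast}=(2-d_0/2)^{m/4+o(m)}.
\]
\end{theorem}

\begin{proof}
For the lower bound fix $a,\varepsilon>0$ with $\varepsilon+(a+\varepsilon)^2<\alpha$, and put $M=\lfloor1/V(a)\rfloor$. Suppose that a binned test with $6n^2<M$ resolves $d_0$, and take the blocks of Lemma \ref{blocks}. Each has at least the measure of a cap of angular radius $\arccos a$.

L\'{e}vy's isoperimetric inequality \cite{Led01} states that, among sets of a given measure, caps have the smallest neighbourhoods. So the points within angle $\arcsin a+\varepsilon$ of a given block have at least the measure of a cap of radius $\pi/2+\varepsilon$, which tends to $1$. By averaging, there is a point $z$ that is within this angle of all blocks except some of total weight $o(1)$.

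Put $s_0=z$, and choose $s_b$ within this angle of $z$ whenever possible. For such a block
\[
s_b=\langle s_b,z\rangle z+r_bu_b,\qquad|u_b|=1,\quad0\leq r_b\leq a+\varepsilon .
\]
Let $Y\sim U$. There are at most $M$ blocks and $MV(a+\varepsilon)\rightarrow0$. So with probability tending to $1$ we have $|\langle z,Y\rangle|\leq\varepsilon$ and $\max_b\langle u_b,Y\rangle\leq a+\varepsilon$. Every coupling of $X\sim\sum_bp_b\delta_{s_b}$ with $Y$ therefore has
\[
E\langle X,Y\rangle\leq\varepsilon+(a+\varepsilon)^2+o(1)<\alpha .
\]
Its mean distortion exceeds $d_0$, contrary to Lemma \ref{blocks}. Thus $n_{\mathrm{bin}}\geq\sqrt{M/6}$ for large $m$. Let $a^2\uparrow\alpha$, and use (\ref{cap}) and $1-\alpha=d_0/2$.

For the upper bound fix $a\in(\sqrt\alpha,1)$ and $\eta>0$ with $2-2a^2+20\eta<d_0$. Put $M=\lceil1/(\eta V(a))\rceil$. We construct $M$ bins of measure $1/M$. As long as the unassigned set has measure at least $\eta$, averaging shows that some cap $\{y:\langle x,y\rangle\geq a\}$ meets it in measure at least $1/M$. We then take a bin inside this intersection. The final remainder, of measure less than $\eta$, is divided arbitrarily.

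Consider a bin that lies in a cap with centre $x$, and let $v$ be its centroid. Then $\langle v,x\rangle\geq a$. Integrating $\langle y,v/|v|\rangle$ over the bin gives $|v|\leq a+\varepsilon+MV(a+\varepsilon)$ for every small $\varepsilon>0$. So $|v|\leq a+o(1)$, uniformly over these bins, and
\[
|v-ax|^2\leq|v|^2-a^2=o(1).
\]
It follows that \emph{every} point $y$ of the bin has $\langle y,v\rangle\geq a^2-o(1)$. For the flat kernel of the partition this means $\bar d\leq2-2a^2+o(1)$ outside the remainder.

Let $n=\lceil C_0\sqrt M/\eta^2\rceil$. If $\chi(P)<\eta^2$, the Cauchy--Schwarz inequality gives $\int|f-1|\,dU\leq2\eta$. The remainder then has $P$-probability at most $3\eta$, and (\ref{dual}) gives
\[
W(P,U)\leq2-2a^2+o(1)+12\eta+8\eta<d_0 .
\]
By Lemma \ref{stat} with $\varepsilon=\eta^2$, the likelihood ratio test resolves $d_0$. Let $a^2\downarrow\alpha$. The last claim follows from Theorem \ref{sphere}.
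\end{proof}

For a general finite alphabet there is no exact isoperimetric inequality to use, but an exponential loss still cannot be avoided.

\begin{theorem}\label{binfinite}
For every source, distortion function and level $d_0$ as in Example \ref{exf},
\[
\liminf_{m\rightarrow\infty}\frac1m\log n_{\mathrm{bin}}>\frac R2 .
\]
\end{theorem}

\begin{proof}
Let $(X,Y)\sim\pi$. Choose a function $u$ with $Eu(Y)=0$ such that $w(x)=E[u(Y)\mid X=x]$ takes different values at any two letters with different conditional distributions $\pi(\cdot\mid x)$. A generic centred $u$ will do. Then $Y$ depends on $X$ only through $w(X)$. Since $\pi$ is strictly positive and $w$ is not constant,
\begin{equation}\label{gap}
R=I(w(X);Y)<H(w(X)).
\end{equation}

Suppose the theorem fails. Along a subsequence we may then apply Lemma \ref{blocks} with $\log M=mR+o(m)$. Call a word typical if its type is within $m^{-1/3}$ of $Q$. Call a block good if typical words carry at least half of its probability. The good blocks have total weight $1-o(1)$.

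Consider the images $(w(s_1),\ldots,w(s_m))$ of the typical words $s$ in a good block. Each image has probability $e^{-mH(w(X))+o(m)}$, so by (\ref{gap}) there are at least $e^{cm}$ of them. An image is determined by the binary words that record which coordinates exceed $\tau$, where $\tau$ runs through the midpoints between consecutive values of $w$. Hence one such $\tau$ yields at least $e^{cm/l}$ binary words.

Sauer's lemma \cite{Sau72} states that a family of more than $\sum_{j<r}\binom mj$ binary words realizes all $2^r$ patterns on some $r$ coordinates. It gives us a set of $r\geq c'm$ coordinates on which the side of $\tau$ can be prescribed freely. Let $z_1,\ldots,z_m$ be independent uniform signs. Average out the signs outside this set by Jensen's inequality, and match the signs inside it. This gives
\[
E\max_s\frac1m\sum_iz_iw(s_i)\geq\kappa ,
\]
where the maximum is over the typical words of the block. The constant $\kappa>0$ depends neither on the block nor on $m$.

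Averaging over the blocks, we can fix the signs and choose one word in each block, typical if the block is good, so that the distribution $P$ of Lemma \ref{blocks} satisfies
\[
E_P\frac1m\sum_iz_iw(X_i)\geq\kappa-o(1).
\]
By that lemma there is a coupling of $X^m\sim P$ and $Y^m\sim Q^m$ with mean distortion less than $d_0$.

Let $i$ be an independent uniform position and consider the triple $(z_i,X_i,Y_i)$. The letter $Y_i$ has distribution $Q$ and is independent of $i$. The distribution of $X_i$ tends to $Q$. The letters of $Y^m$ are independent and $P$ has at most $M+1$ atoms, so
\[
I(Y_i;X_i,z_i)\leq\frac1mI(Y^m;X^m)\leq R+o(1).
\]
Along a further subsequence the triple converges in distribution to $(Z',X',Y')$. Here $X'\sim Q$ and $Y'\sim Q$, the variables $Y'$ and $Z'$ are independent, and
\begin{gather*}
E\rho(X',Y')\leq d_0,\qquad I(Y';X',Z')\leq R,\\
E[Z'w(X')]\geq\kappa .
\end{gather*}
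The definition of $R$ forces $(X',Y')\sim\pi$ and $I(Y';Z'\mid X')=0$. But then $E[Z'w(X')]=E[Z'u(Y')]=0$, a contradiction.
\end{proof}

\section{Discussion}

The results support the proposal of \cite{H09} to let a distortion function replace the bins. In our examples, smoothing gives the optimal sample size up to a constant factor, and binned tests are exponentially worse. The results also say how much one should compress. The distortion of the kernel should lie $O(1/m)$ below the distortion that the test is required to resolve.

On the sphere the exponent of $n_{\mathrm{bin}}$ is half of Shannon's rate distortion function for a standard Gaussian source, evaluated at $d_0/2$. The same halving of the distortion occurs in distribution preserving source coding when encoder and decoder have no common randomness \cite{SLY15,BM19}. With unlimited common randomness the rate is our $R$. In this sense a partition is to a smoothing kernel as a fixed codebook is to a shared random one.

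Our kernels are modifications of those in \cite{H09}. We use a cap in place of a von Mises--Fisher distribution, and a flattened and dithered version of the memoryless test channel. We have not shown that the unmodified kernels are optimal, nor that the moment checks can be dropped at a constant cost. The lower bounds on $n_{\mathrm{bin}}$ concern a single partition that is fixed before the alternative. They do not cover random partitions or tests that combine several partitions. The exact exponent of $n_{\mathrm{bin}}$ on a finite alphabet remains open, even for uniform bits with Hamming distortion.

\end{document}
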